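# A Sharp Service-Level Frontier for End-to-End Learning in the Big Data Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which out-of-sample service levels end-to-end learning can deliver in the high-dimensional feature-based newsvendor problem when the training cost may be redesigned at will. Under a Gaussian linear demand model with $n$ samples and $p$ features, we determine the exact frontier between service level and forecast error. The frontier covers every convex cost of the mismatch between order and demand, including risk-averse costs and costs chosen after seeing the data, and every convex penalty fixed in advance. Without a penalty, the highest attainable service level is $1-p/(2n)$. A penalty can lift this ceiling only by discarding information in the features. Consequently, the best end-to-end rule costs strictly more than ridge regression with a safety stock whenever holding and back-order costs differ. As these costs grow more skewed, the ratio of its cost to that of ignoring the features tends to one.

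## 1 Introduction

A manager whose learned ordering rule stocks out too often has an apparent remedy: make shortages more expensive in training, and train again. If that fails, the manager can try a steeper cost curve, a risk measure, or a regularizer. Can some such adjustment always deliver the required service level? If so, how much forecast accuracy does it cost?

These questions arise from the work of Qiao and Murthy [1] on the feature-based newsvendor [2]. For $p$ proportional to $n$, they compute the limiting regret of Estimate-Then-Optimize (ETO) and of two end-to-end methods, Integrated-Learning-Optimization (ILO) and Direct Policy Optimization (DPO). Their numerical results favor keeping the newsvendor cost out of training. Their end-to-end rules use one cost and no penalty, which leaves open whether better-designed training would close the gap.

Earlier work concerns either particular training costs or estimation error alone. Bai et al. [3] show that quantile regression at level $\alpha$ under-covers by about $(\alpha-1/2)p/n$ when $p/n$ is small. Gibbs, Cherian and Candès [4] observe in simulations that tuning the level stops restoring 90% coverage at larger $p/n$, and they add a ridge penalty to recover it. Sharp limits on estimation error are known when one optimizes over convex losses [5, 6] or convex penalties [7]. Those limits impose no service level, and in our model ridge regression attains the optimal error.

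This paper characterizes the trade-off over the whole class of end-to-end criteria. The obstruction is a property they all share: they regard an order equal to the demand as the best outcome. We prove a lower bound that holds for all these criteria simultaneously, and construct training costs that approach it.

## 2 The Newsvendor Model & End-to-End Training Criteria

We observe $n$ independent samples $(X_i,D_i)$ from the demand model
$$D=\theta_0^*+\theta^{*\top}X+\sigma W,$$
where $\sigma>0$ and $W\sim\mathcal N(0,1)$ is independent of $X\in\mathbb R^p$. An order $w$ costs $L_{nv}(w-D)$, where $L_{nv}(x)=hx^++b(-x)^+$ and $h,b>0$. A *rule* is an affine map $w(X)=\theta_0+\theta^\top X$. Its *mismatch vector* $y\in\mathbb R^n$ has entries $y_i=w(X_i)-D_i$.

**Faithful criteria:** Call $F:\mathbb R^n\to\mathbb R$ *faithful* if

- it has convex sublevel sets and is invariant under permutations of the coordinates;
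- it does not increase when a coordinate is replaced by zero;
- $F(\tau y)<F(y)$ whenever $y\ne0$ and $0<\tau<1$.

For example, let $L$ be convex with $L(0)=0$ and $L>0$ elsewhere. Let $Q$ be a nonempty permutation-invariant set of probability vectors. Then $F(y)=\sup_{\pi\in Q}\sum_i\pi_iL(y_i)$ is faithful. This includes the average, the conditional value-at-risk, the maximum and the divergence-robust versions of any such cost.

**End-to-end rules:** Fix a convex penalty $R:\mathbb R^p\to\mathbb R$. A rule $(\theta_0,\theta)$ is *end-to-end for $R$* if, for some faithful $F$, it minimizes $F(y)$ among all rules $(\theta_0',\theta')$ with $R(\theta')\le R(\theta)$. The intercept is not penalized.

Every minimizer of $F(y)+\eta R(\theta)$ with $\eta\ge0$ qualifies, and both $F$ and $\eta$ may depend on the data in any way. ILO and DPO in [1] correspond to $F(y)=\frac1n\sum_iL_{nv}(y_i)$ and $R=0$. The definition does not cover adding a safety stock after training, or equivalently moving the minimum of $L$ away from zero.

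## 3 Sharp Characterizations of Attainable Service Levels in High Dimensions

Throughout, $n\to\infty$ and $n/p\to\delta\in(1,\infty)$.

**Assumption 1.** $X\sim\mathcal N(0,I_p/p)$. The vector $\theta^*$ is uniform on the sphere of radius $\rho\sqrt p$, independently of the features and noise, with $\rho>0$.

Thus $\rho^2$ is the demand variance that the features can explain. Randomizing $\theta^*$ prevents the penalty from encoding the answer, and also excludes prior knowledge such as sparsity. For rotation-invariant $R$, including ridge and $R=0$, symmetry gives the same results for every fixed $\theta^*$ of this norm.

For a given rule, the out-of-sample mismatch is $\mathcal N(\mu,s^2)$, where
$$\mu=\theta_0-\theta_0^*,\qquad s^2=\sigma^2+\|\theta-\theta^*\|^2/p .$$
We call $s$ the *forecast error* and put $z=\mu/s$. Let $Z\sim\mathcal N(0,1)$ have distribution function $\Phi$ and density $\phi$. The *service level* $P(w(X)\ge D)$ equals $\Phi(z)$. The expected cost is $s\,\ell(z)$, where $\ell(z)=E[L_{nv}(z+Z)]$.

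Let $\Psi_z$ be the set of nondecreasing 1-Lipschitz functions $\psi$ with $\psi(-z)=0$ and $E\psi(Z)=0$. Define
$$\gamma_\psi=E[Z\psi(Z)],\qquad \nu_\psi=E[\psi(Z)^2],\qquad s_\psi^2=\frac{\sigma^2+\rho^2(1-\delta\gamma_\psi)^2}{1-\delta\nu_\psi},$$
with $s_\psi=\infty$ if $\delta\nu_\psi\ge1$. The *frontier* is $S(z)=\inf_{\psi\in\Psi_z}s_\psi$. Taking $\psi=0$ shows that $S(z)\le S_\infty:=\sqrt{\sigma^2+\rho^2}$, the error of ignoring the features.

**Theorem 1.** *Suppose Assumption 1 holds and let $\varepsilon>0$.*

*(a) There are $c>0$ and $n_0$, not depending on $R$, such that for $n\ge n_0$, with probability at least $1-e^{-cn}$, every end-to-end rule for $R$ satisfies*
$$\boxed{\,s\ \ge\ S(z)-\varepsilon\,}$$

*(b) For every $z\in\mathbb R$ there are a strongly convex $L$ minimized at zero and a number $\lambda\ge0$ with the following property. For the minimizer of*
$$\frac1n\sum_{i=1}^nL(y_i)+\frac{\lambda}{2p}\|\theta\|^2,\tag{1}$$
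*the service level converges in probability to $\Phi(z)$, and the forecast error to a limit in $[S(z),S(z)+\varepsilon]$.*

By a union bound, part (a) also allows data-driven selection among $e^{o(n)}$ penalties. The next lemma reduces the frontier to a one-parameter minimization.

**Lemma 2.** *The function $S$ is even and continuous. Let $z\ge0$, and let $q=\Phi(-z)$ be the stockout probability.*

*(a) The range of $\gamma_\psi$ over $\Psi_z$ is $[0,2q]$. In particular,*
$$S(z)^2\ge\sigma^2+\rho^2\big[(1-2\delta q)^+\big]^2.\tag{2}$$

*(b) The infimum defining $S(z)$ is attained by $\psi_0=0$ or by one of*
$$\psi_a(x)=\max\{a(x-m_a),\ \min(x+z,0)\},\qquad 0<a\le1,$$
*where $m_a\ge0$ is the unique solution of $E\psi_a(Z)=0$.*

*(c) $S(0)^2$ is the positive root of $x=\sigma^2+\rho^2x/(x+\delta\rho^2)$, and $S(z)>S(0)$ for $z>0$.*

Without a penalty, high service levels cannot be reached at any forecast error.

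**Theorem 3.** *Suppose Assumption 1 holds and $R=0$. For each $\varepsilon>0$, with probability tending to one, every end-to-end rule satisfies*
$$\boxed{\ \frac1{2\delta}-\varepsilon\ \le\ \Phi(z)\ \le\ 1-\frac1{2\delta}+\varepsilon\ }$$
*Conversely, every number in $(\frac1{2\delta},1-\frac1{2\delta})$ is the limiting service level of (1), with $\lambda=0$, for some strongly convex $L$ minimized at zero.*

## 4 Separating End-to-End Learning from ETO via the Frontier

The heatmap in [1] covers $1<n/p<5$. By Theorem 3, no unpenalized end-to-end rule reaches a limiting service level of 90% anywhere in that range. With a penalty and $n=2p$, inequality (2) shows that 95% service leaves at least 64% of the explainable variance unexplained. At 99% service this share exceeds 92%, however small the noise is.

A safety stock avoids this trade-off because it changes $\mu$ without changing $s$. For $\delta=2$, $\sigma=1$ and $\rho=4$, ridge regression with a safety stock has forecast error about $1.38$ at every service level. End-to-end rules with 95% service have error at least $3.35$. Ignoring the features gives about $4.12$.

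To compare costs, put $\kappa=\Phi^{-1}(b/(b+h))$ and
$$C_{\rm end}=\min_zS(z)\ell(z),\qquad C_{\rm ridge}=(b+h)\phi(\kappa)S(0),\qquad C_{\rm blind}=(b+h)\phi(\kappa)S_\infty .$$
Here $C_{\rm blind}$ is the cost of the best constant order.

**Corollary 4.** *Under Assumption 1, $C_{\rm end}$ is the infimum of the limiting costs of end-to-end rules. Optimally tuned ridge regression with safety stock $\kappa S(0)$ has limiting cost $C_{\rm ridge}$. Moreover,*
$$C_{\rm ridge}\le C_{\rm end}\le C_{\rm blind},$$
*and the first inequality is strict exactly when $b\ne h$. For fixed $\sigma,\rho,\delta$, we have $C_{\rm end}/C_{\rm blind}\to1$ as $b/h\to\infty$ or $b/h\to0$.*

The exact frontier uses the Gaussian model, but a ceiling exists under far weaker conditions. Given $X_1,\dots,X_{n+1}$, let $N$ be the smallest size of a set $I$ for which the convex hulls of $\{X_i:i\in I\}$ and $\{X_i:i\notin I\}$ intersect.

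**Proposition 5.** *Let $(X,D)$ have any distribution for which $D\mid X$ has no atoms, and let $n\ge p+1$. Let $L$ be a fixed convex function uniquely minimized at zero, and let $\hat w$ minimize $\sum_iL(y_i)$. Then, over the sample and an independent test point,*
$$P(\hat w(X)<D)\ge\frac{E[N]}{n+1}.$$

For Gaussian features, Donoho and Tanner [8] show that there is $c_\delta>0$ such that, with probability tending to one, every set of at most $c_\delta p$ of the points is the vertex set of a face of their convex hull. Then $N>c_\delta p$. The stockout probability therefore stays bounded away from zero even under nonlinear or heteroscedastic demand.

## A The Scalar Problem: Proof for Lemma 2

**Regularity.** Replacing $\psi(x)$ by $-\psi(-x)$ shows that $S$ is even. Every $\psi\in\Psi_z$ satisfies $|\psi(x)|\le|x|+1$. The Arzelà–Ascoli theorem and dominated convergence therefore show that the infimum is attained and that $S$ is lower semicontinuous.

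For upper semicontinuity, take a nonzero $\psi\in\Psi_z$ and let $z'\to z$. Translate $\psi$ so that it vanishes at $-z'$, then shrink its positive or negative part to restore mean zero. The result lies in $\Psi_{z'}$, and the shrinkage factor tends to one. The zero function lies in every $\Psi_{z'}$.

**Parts (a) and (b).** For $a>0$, the mean of $\max\{a(Z-m),\min(Z+z,0)\}$ is continuous and strictly decreasing in $m$. It is nonnegative at $m=0$ and negative for large $m$. So $m_a$ exists, and $\psi_a\in\Psi_z$.

Every $\psi\in\Psi_z$ satisfies $\psi(x)\ge\min(x+z,0)$. Hence
$$(\psi(x)-\psi_a(x))\,(\psi_a(x)-a(x-m_a))\ge0\quad\text{for all }x.$$
Taking expectations gives $E[(\psi-\psi_a)(\psi_a-aZ)]\ge0$. Thus $\psi_a$ is the $L^2$ projection of $aZ$ onto the convex set $\Psi_z$. It follows that $\psi_a$ is continuous in $a\in[0,1]$, and that it minimizes $\nu_\psi$ among functions with the same $\gamma_\psi$.

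By symmetry $m_1=z$, so $\psi_1$ is soft thresholding at $z$ and $\gamma_{\psi_1}=E\psi_1'(Z)=2q$. For any $\psi\in\Psi_z$, the difference $\psi_1-\psi$ is nonpositive on $(-\infty,z]$, is nondecreasing on $[z,\infty)$, and has mean zero. So for some $x_0$ we have $(x-x_0)(\psi_1-\psi)(x)\ge0$ everywhere. This gives $\gamma_\psi\le2q$, while $\gamma_\psi=E\psi'(Z)\ge0$. The family $\psi_a$ covers this range by continuity, which proves (a) and (b).

**Part (c).** We have $\nu_\psi\ge\gamma_\psi^2$, with equality only for $\psi(x)=\gamma_\psi x$. Hence any finite $x=s_\psi^2$ satisfies
$$x\ge\sigma^2+\min_\gamma\{\rho^2(1-\delta\gamma)^2+\delta\gamma^2x\}=\sigma^2+\frac{\rho^2x}{x+\delta\rho^2}.$$
So $x$ is at least the stated root $x^*$. Equality holds exactly when $\psi$ is linear with slope $\gamma^*=\rho^2/(x^*+\delta\rho^2)\in(0,1/\delta)$. That function belongs to $\Psi_z$ only for $z=0$. ∎

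## B The Convex Gaussian Min-max Theorem (CGMT) as a Feasibility Test

Write $\langle x,x'\rangle_n=x^\top x'/n$ and $\|x\|_n=\|x\|/\sqrt n$. Put $\beta=\theta/\sqrt p$, $\beta^*=\theta^*/\sqrt p$ and $v(\beta)=(\beta-\beta^*,\sigma)$. The rule $(\mu,\beta)$ has
$$y=\mu\mathbf 1+Gv(\beta),\qquad s(\beta)=\|v(\beta)\|,\tag{3}$$
where $G$ is an $n\times(p+1)$ standard Gaussian matrix independent of $\beta^*$.

Say that a set of triples $(\mu,\beta,y)$ is *hit* if one of its elements satisfies (3). For independent standard Gaussian $g\in\mathbb R^n$ and $\tilde\xi=(\xi,\xi_0)\in\mathbb R^{p+1}$, define the *margin*
$$m(\mu,\beta,y)=\tilde\xi^\top v(\beta)/\sqrt n-\|\mu\mathbf 1+s(\beta)g-y\|_n .$$

**Lemma 6.** *Condition on $\beta^*$, and let $\mathcal C$ be a closed set of triples.*

*(i) $P(\mathcal C\text{ is hit})\le2P(m\ge0\text{ somewhere on }\mathcal C)$.*

*(ii) If $\mathcal C$ is convex, then $P(\mathcal C\text{ is not hit})\le2P(m<0\text{ everywhere on }\mathcal C)$.*

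*Proof.* The CGMT [9] compares
$$\mathcal P=\min_v\max_u\{u^\top Gv+f(v,u)\},\qquad \mathcal A=\min_v\max_u\{\|v\|g^\top u-\|u\|\tilde\xi^\top v+f(v,u)\}$$
over compact sets, with $f$ continuous. It states that $P(\mathcal P<t)\le2P(\mathcal A\le t)$. If the sets are convex and $f$ is convex–concave, then also $P(\mathcal P>t)\le2P(\mathcal A\ge t)$.

As in [10], further minimization variables are allowed. To see this, append them to $v$ with a small scale factor, add Gaussian columns to $G$, and let the factor tend to zero.

For compact $\mathcal C$, take $\|u\|\le1$ and $f=u^\top(\mu\mathbf 1-y)$. Then $\mathcal P\ge0$, with equality exactly when $\mathcal C$ is hit, and $\mathcal A=\sqrt n\,(-\max_{\mathcal C}m)^+$. Let $t\downarrow0$. For closed $\mathcal C$, intersect with increasing balls. ∎

## C Proof for Theorem 1 (Lower Bound)

### C.1 Setup and Goal

Call $(\mu,\beta)$ *bad* if $s\le S(\mu/s)-\varepsilon$. Given $\beta^*$, the bad rules form a closed set. They have $s\le S_\infty$, and hence $\|\beta\|\le2\rho$.

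Let $K(y)$ be the convex hull of the vectors obtained from $y$ by permuting coordinates and setting some of them to zero. This set is closed under both operations, and it contains every coordinatewise shrinkage of $y$. A faithful $F$ is at most $F(\tau y)$ on $K(\tau y)$. For $n\ge p+2$, almost surely no rule has $y=0$. We therefore have the following fact.

> **(★)** If a rule with slope $\theta$ and mismatch $y$ is end-to-end, then no rule with $R(\theta')\le R(\theta)$ has its mismatch in $K(\tau y)$ for any $\tau\in(0,1)$.

We show that every bad rule violates (★). Since (★) does not mention $F$, this treats all criteria at once.

### C.2 A Dichotomy for Fixed Sets

**Lemma 7.** *There are $\omega,c>0$ such that the following holds for all large $n$. For every deterministic $K=K(y^\circ)$ and every deterministic closed convex $B\subset\{\|\beta\|\le2\rho\}$, at least one of these events has probability at most $e^{-cn}$:*

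- *$E_1$: no rule with $\beta\in B$ has its mismatch in $K$;*
- *$E_2$: some bad rule with $\beta\in B$ has its mismatch within $\|\cdot\|_n$-distance $\omega$ of $K$.*

*Proof.* We may assume that $B$ is nonempty. Write $\beta^*=\rho\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. Put $\bar\xi=\xi/\sqrt p$ and $\bar\zeta=\zeta/\sqrt p$. Let $M$ be the maximum of $m$ over $\mathbb R\times B\times K$.

**1. Concentration.** Given $\beta^*$, the function $M$ is $O(n^{-1/2})$-Lipschitz in $(g,\tilde\xi)$. Its conditional mean is 2-Lipschitz in $\beta^*$. By Gaussian and spherical concentration, $P(|M-EM|>\omega)$ is exponentially small for each fixed $\omega$, uniformly in $K$ and $B$. If $EM>\omega$, Lemma 6(ii) gives the bound on $P(E_1)$. Assume from now on that $EM\le\omega$.

**2. Rotation.** Let $M_\alpha$ be the value of $M$ when $(\xi,\zeta)$ is replaced by
$$(\xi\cos\alpha+\zeta\sin\alpha,\ \zeta\cos\alpha-\xi\sin\alpha),$$
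with $\beta^*$ changed accordingly. Then $M_\alpha$ has the same law as $M$. For fixed $\omega$, the following hold outside an event of exponentially small probability:

- (T1) The empirical law of $g$ is within $\omega$ of $\mathcal N(0,1)$ in the Wasserstein distance $W_2$.
- (T2) The Gram matrix of $(\bar\xi,\bar\zeta)$ is within $\omega$ of the identity, and $|\xi_0|\le\omega\sqrt n$.
- (T3) $M_\alpha\le2\omega$ for $\alpha=0$ and for $\alpha=\pm1/j$ with integers $1\le j\le1/\omega$.

For (T1), note that the distance is $n^{-1/2}$-Lipschitz in $g$ and that its mean tends to zero.

We claim that for some $\omega>0$ and all large $n$, conditions (T1)–(T3) imply $m<-\omega$ at every bad point of $\mathbb R\times B\times K$. The claim gives $m<0$ at the bad points with $y$ within $\omega$ of $K$. Lemma 6(i) then bounds $P(E_2)$.

Suppose the claim fails. There is then a deterministic sequence of instances with $n\to\infty$ and $\omega\to0$ that satisfy (T1)–(T3) and have bad points $(\mu_n,\beta_n,y)$ with $m\ge-\omega$. Put $s_n=s(\beta_n)$ and $z_n=\mu_n/s_n$. Along a subsequence,
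$$s_n\to s,\qquad \bar\xi^\top\beta_n\to A,\qquad \bar\zeta^\top\beta_n\to k\rho .$$
Bessel's inequality for $\beta_n-\beta^*$ and (T2) give
$$s^2\ge\sigma^2+A^2+\rho^2(1-k)^2.\tag{4}$$

**3. Shape of the residual.** We may take $y$ to be the projection of $\mu_n\mathbf 1+s_ng$ onto $K$, since this does not decrease $m$. Let $e=\mu_n\mathbf 1+s_ng-y$. Then $e^\top(y'-y)\le0$ for all $y'\in K$. Swapping two coordinates of $y$, or setting one to zero, gives
$$(e_i-e_j)(y_i-y_j)\ge0,\qquad e_iy_i\ge0 .$$
Also $e_i+y_i=s_n(g_i+z_n)$. Therefore $e_i=s_n\psi^{(n)}(g_i)$ for a nondecreasing 1-Lipschitz function $\psi^{(n)}$ with $\psi^{(n)}(-z_n)=0$.

The condition $m\ge-\omega$ bounds $\|e\|_n$, and hence $\psi^{(n)}(0)$. Along a further subsequence, $\psi^{(n)}\to\psi$ locally uniformly. Write $\gamma=\gamma_\psi$ and $\nu=\nu_\psi$. By (T1),
$$\bar e:=\langle e,\mathbf 1\rangle_n\to sE\psi(Z),\qquad \langle e,g\rangle_n\to s\gamma,\qquad \|e\|_n^2\to s^2\nu .$$
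Passing to the limit in $m\ge-\omega$ gives
$$s\sqrt\nu\le A/\sqrt\delta.\tag{5}$$

**4. Differentiating in the angle.** In the rotated instance, the forecast error of $\beta_n$ tends to $s_\alpha$, where
$$s_\alpha^2=s^2+2k\rho^2(1-\cos\alpha)+2\rho A\sin\alpha .$$
Evaluate the rotated margin at $(\mu_n-\bar e,\beta_n,y)$. By (T3), for $\alpha=0$ and for every $\alpha=\pm1/j$,
$$\frac{A\cos\alpha+k\rho\sin\alpha}{\sqrt\delta}\le\Big[s^2\operatorname{Var}\psi(Z)+2s\gamma(s_\alpha-s)+(s_\alpha-s)^2\Big]^{1/2}.\tag{6}$$
At $\alpha=0$, inequalities (5) and (6) force $E\psi(Z)=0$ and $A=s\sqrt{\delta\nu}$. So (6) is an equality at $\alpha=0$.

If $\nu=0$, then $A=\gamma=0$ and the right side of (6) is $O(\alpha^2)$. This forces $k=0$. Then (4) gives $s\ge S_\infty$, which contradicts badness.

If $\nu>0$, both sides of (6) are differentiable at zero. The inequality holds along sequences approaching zero from both sides, so the derivatives agree:
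$$\frac{k\rho}{\sqrt\delta}=\frac{\gamma}{\sqrt\nu}\cdot\frac{\rho A}{s}=\rho\gamma\sqrt\delta .$$
Thus $k=\delta\gamma$. The function $\psi$ takes both signs, so the zeros $-z_n$ of $\psi^{(n)}$ stay bounded. Along a subsequence $z_n\to z$, and then $\psi\in\Psi_z$. Now (4) reads
$$s^2\ge\sigma^2+\delta\nu s^2+\rho^2(1-\delta\gamma)^2 .$$
Hence $s\ge s_\psi\ge S(z)$. Since $S$ is continuous, this also contradicts badness. ∎

### C.3 From Fixed Sets to All Criteria

Let $B_t=\{\beta:\|\beta\|\le2\rho,\ R(\sqrt p\,\beta)\le t\}$. For fixed $K$, the events $E_1(B_t)$ decrease in $t$ and the events $E_2(B_t)$ increase in $t$. A monotone family of events indexed by a subset of $\mathbb R$, each of probability at most $e^{-cn}$, has a union of probability at most $e^{-cn}$. By Lemma 7, outside an event of probability at most $2e^{-cn}$,
$$\text{there is no }t\text{ for which both }E_1(B_t)\text{ and }E_2(B_t)\text{ occur.}\tag{7}$$

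Apply this to every $K(y^\circ)$ with $y^\circ\in(\omega\mathbb Z)^n$ and $\|y^\circ\|_\infty\le6S_\infty\sqrt n$. The set $K(y^\circ)$ depends only on the histogram of $y^\circ$. There are at most $(n+1)^{O(\sqrt n)}=e^{o(n)}$ histograms. So, with exponentially high probability, (7) holds for all these sets and $\|G\|_{\rm op}\le3\sqrt n$.

On this event, suppose that a bad rule is end-to-end. Its mismatches cannot all be positive or all be negative, because a small shift of the intercept would then violate (★). Since $|y_i-\mu|\le3S_\infty\sqrt n$ for each $i$, it follows that $\|y\|_\infty\le6S_\infty\sqrt n$.

Round each nonzero $y_i$ toward zero to the next multiple of $\omega$ of strictly smaller absolute value, and call the result $y^\circ$. Then $\|y-y^\circ\|_n\le\omega$ and $K(y^\circ)\subset K(\tau y)$ for some $\tau\in(0,1)$. For $K=K(y^\circ)$ and $t=R(\theta)$, the rule itself shows that $E_2(B_t)$ occurs. By (★), $E_1(B_t)$ also occurs. This contradicts (7). ∎

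## D Proof for Theorem 1 (Attainment)

### D.1 Constructing the Training Cost

We recover the cost by inverting a proximal map, following the idea of [5, 6].

**Lemma 8.** *Let $\psi\in\Psi_z$ have all its slopes in $[c,1-c]$ for some $c>0$, and suppose $\gamma=\gamma_\psi\le1/\delta$. Put $s=s_\psi$ and $\lambda=1/\delta-\gamma$. Define $L$ by $L(0)=0$ and*
$$L'\big(s(x+z-\psi(x))\big)=s\psi(x).$$
*Then $L$ is strongly convex and minimized at zero. The minimizer of (1) has $(\hat\mu,\hat s)\to(zs,s)$ in probability.*

*Proof.* The Gaussian Poincaré inequality gives $\nu=\nu_\psi\le E\psi'(Z)^2\le(1-c)\gamma<1/\delta$, so $s$ is finite. The slope bounds make $L'$ increasing and bi-Lipschitz. Taking $x=-z$ gives $L'(0)=0$.

Let $J(y,\beta)$ denote the objective (1). Put $\mu=zs$, $A=s\sqrt{\delta\nu}$, and
$$e^\circ=s\psi(g),\qquad y^\circ=\mu\mathbf 1+sg-e^\circ,\qquad \beta^\circ=\delta\gamma\beta^*+A\bar\xi,\qquad v^\circ=v(\beta^\circ).$$
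Below, limits and $o(1)$ terms are in probability. By the law of large numbers, $\|v^\circ\|\to s$, $m(\mu,\beta^\circ,y^\circ)\to0$, and $J(y^\circ,\beta^\circ)$ tends to a constant $J^\circ$.

Fix $\iota\in(0,1)$. For small $\tau>0$, the triple $(\mu,\beta^\circ,y^\circ+\tau e^\circ)$ has limiting margin $\tau s\sqrt\nu>0$ and limiting objective below $J^\circ+\iota$. By Lemma 6(ii), the minimum of (1) is at most $J^\circ+\iota$ with probability tending to one.

Now consider any triple $(\mu',\beta',y')$ with $J\le J^\circ+\iota$ and $m\ge0$. Write $v'=v(\beta')$, $s'=\|v'\|$ and $e'=\mu'\mathbf 1+s'g-y'$. Strong convexity bounds $\|y'\|_n$. The condition $m\ge0$ gives
$$(1-o(1))\sqrt{\mu'^2+s'^2}\le\|y'\|_n+(\delta^{-1/2}+o(1))s',$$
so $\mu'$ and $s'$ are bounded too. Uniformly over these triples, Cauchy–Schwarz and $m\ge0$ yield
$$\langle e^\circ,y'-y^\circ\rangle_n\ge\gamma s(s'-s)-(A/\delta)\,\bar\xi^\top(\beta'-\beta^\circ)-o(1).$$
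By construction, $L'(y_i^\circ)=e_i^\circ$ and $\lambda\beta^\circ=(A/\delta)\bar\xi-\gamma(\beta^\circ-\beta^*)$. Expanding $J$ at $(y^\circ,\beta^\circ)$ therefore gives, for some $c'>0$,
$$\iota+o(1)\ge c'\|y'-y^\circ\|_n^2+\gamma\big(\|v^\circ\|\|v'\|-v^{\circ\top}v'\big).$$

Both $v'$ and $v^\circ$ are bounded and have last coordinate $\sigma$. Hence $\|v'-v^\circ\|$ and $\|y'-y^\circ\|_n$ are $O(\sqrt\iota)+o(1)$. Up to errors of this order, $e'=e^\circ+(\mu'-\mu)\mathbf 1$, and $m\ge0$ gives $\|e'\|_n\le\|e^\circ\|_n$. Since $\langle e^\circ,\mathbf 1\rangle_n\to0$, we get $(\mu'-\mu)^2=O(\sqrt\iota)+o(1)$.

Given $\varepsilon'>0$, choose $\iota$ small enough. By Lemma 6(i), the set
$$\{J\le J^\circ+\iota,\ |\mu'-\mu|+|s'-s|\ge\varepsilon'\}$$
is hit with probability tending to zero. ∎

### D.2 Approaching the Frontier

Let $\psi^*$ attain $S(z)$. Then $\gamma_{\psi^*}\le1/\delta$, since otherwise scaling $\psi^*$ down would lower $s_{\psi^*}$. Choose $a,a'\in(0,1/\delta)$ so that
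$$\chi(x)=a(x+z)^+-a'(-x-z)^+\tag{8}$$
has $E\chi(Z)=0$. For $\tau\in(0,1)$, the function $(1-\tau)\psi^*+\tau\chi$ satisfies the hypotheses of Lemma 8. Its value of $s_\psi$ tends to $S(z)$ as $\tau\to0$. This proves Theorem 1(b). ∎

## E Proof for Theorem 3

We first bound the forecast error of all unpenalized end-to-end rules. Steps 1 and 2 are standard Kashin-type facts. Each holds with probability tending to one, with constants that do not depend on $\rho$.

**1. Every rule has $\frac1n\sum_i|y_i|\ge c_0s$.** Clip $g$ to $[-T,T]$, subtract the average, and call the result $u$. Since $\delta>1$, we can fix $T$ and $c_1>0$ so that $\langle u,g\rangle_n-\|u\|_n\|\tilde\xi\|/\sqrt n\ge c_1$ with probability tending to one. Then $m\ge0$ implies $\langle u,y\rangle_n\ge c_1s$, and so $\frac1n\sum_i|y_i|\ge c_1s/(2T)$. Apply Lemma 6(i) with $c_0=c_1/(4T)$.

**2. Some rule has $\|y\|_\infty\le T'$.** Take $\mu=0$ and $\beta=\beta^*+\sigma\bar\xi$, and let $y$ be $s(\beta)g$ clipped to $[-T',T']$. The margin tends to $\sigma/\sqrt\delta-\|(\sqrt2\sigma|Z|-T')^+\|_{L^2}$, which is positive for large $T'$. Apply Lemma 6(ii).

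**3. The ceiling.** Shifting the intercept in Step 2 gives rules with mismatches in $[0,2T']^n$ and in $[-2T',0]^n$. By averaging over permutations, $K(y)$ contains the cubes $[0,\frac1n\sum_iy_i^+]^n$ and $[-\frac1n\sum_i(-y_i)^+,0]^n$. By Step 1, one of these has side at least $c_0s/2$. So (★) forces $s\le M_0:=4T'/c_0$ for every end-to-end rule.

By (3), when $R=0$ the set of pairs $(\mu,s)$ of end-to-end rules depends only on $G$. We may therefore apply Theorem 1(a), with tolerance 1, for any fixed value of $\rho$. Together with (2), it gives
$$M_0+1\ge\rho\,\big(1-2\delta\,\Phi(-|z|)\big).$$
Taking $\rho$ large proves the bound.

**4. Attainment.** By symmetry, assume $z\ge0$, with $2\Phi(-z)>1/\delta$. With $\chi$ as in (8), we have $\gamma_\chi<1/\delta<\gamma_{\psi_1}$. Some proper convex combination of $\chi$ and $\psi_1$ thus has $\gamma=1/\delta$. Lemma 8 applies to it with $\lambda=0$. ∎

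## F Proofs for Section 4

**Corollary 4.** Since $S\ge\sigma$, Theorem 1(a) bounds the cost of every end-to-end rule below by $(1-\varepsilon/\sigma)C_{\rm end}$. Theorem 1(b) approaches $C_{\rm end}$.

Apply Lemma 8 with $z=0$ and $\psi(x)=\gamma^*x$ from Appendix A. The resulting rule is ridge regression, and it has $(\hat\mu,\hat s)\to(0,S(0))$. No other tuning does better, by Theorem 1(a). Adding $\kappa S(0)$ to the intercept gives cost $C_{\rm ridge}$.

The function $\ell$ is coercive and is uniquely minimized at $\kappa$, with value $(b+h)\phi(\kappa)$. The function $S$ is continuous, is at most $S_\infty$, and is uniquely minimized at zero. These facts give both inequalities and the equality case.

Finally, normalize $b+h=1$ and let $h\to0$. Then $C_{\rm blind}\to0$. For any fixed $z_0$ and all $z\le z_0$, we have $S(z)\ell(z)\ge\sigma b\,E(Z-z_0)^+$, which stays bounded away from zero. So the minimizing $z$ tends to infinity. By (2), $C_{\rm end}/C_{\rm blind}\ge S(z)/S_\infty\to1$. The case $b\to0$ is symmetric. ∎

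**Proposition 5.** We use the link between dual signs and leave-one-out coverage, proved for quantile regression in [4, Prop. 3.1].

Fit a rule to $n+1$ samples and let $y$ be its mismatch vector. Optimality gives $u_i\in\partial L(y_i)$ with $\sum_iu_i=0$ and $\sum_iu_iX_i=0$. The $X_i$ are affinely dependent and $D\mid X$ has no atoms, so $y\ne0$ almost surely. Hence $u\ne0$. The two identities then show that $I=\{i:u_i<0\}$ and its complement have intersecting convex hulls. Thus $|I|\ge N$.

Take $i\in I$, so that $y_i\le0$. Let $y'$ be the mismatch vector, on all $n+1$ samples, of any minimizer fitted without sample $i$. Then
$$0\ge\sum_{j\ne i}\big(L(y_j')-L(y_j)\big)\ge\sum_{j\ne i}u_j(y_j'-y_j)=-u_i(y_i'-y_i).$$
So $y_i'\le y_i\le0$. The event $y_i'=0$ has probability zero, again because $D\mid X$ has no atoms. At least $N$ of the $n+1$ leave-one-out fits therefore stock out on the omitted sample. Each does so with probability $P(\hat w(X)<D)$, and taking expectations completes the proof. ∎
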